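# Synchronization of concave Integrate and Fire oscillators by independent noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $N$ identical Integrate and Fire oscillators with global, excitatory, instantaneous and additive pulses and with the absorption rule. Their state grows smoothly at a positive, strictly increasing rate (the concave case). Without noise such populations have stable asynchronous and clustered states. We prove that small independent errors in the reset value remove all of them. If the reset law has support $[0,h]$, with $C/N\le h\le h_0$, then almost surely, from every initial condition, all but $O(hN)$ oscillators end up firing in a single avalanche in each period. The order $1/N$ cannot be lowered. For truncated exponential errors with mean of order $K\log N/N$, where $K$ is a large constant, and for independent initial states of subcritical density, we also describe the transition. With probability tending to one, all avalanches keep a polylogarithmic size during $N^{\Theta(K)}$ periods, after which one localized nucleus takes over the population in $O(\log N)$ periods.

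## 1 Introduction

Fireflies, pacemaker cells and neurons can keep a common rhythm although they communicate only by brief pulses. In the Integrate and Fire (IF) description of such populations, the outcome is usually decided by the shape of the charging curve. When the state slows down as it approaches the threshold, almost every initial condition synchronizes, as Mirollo and Strogatz proved [2].

Bottani [1] argued that the shape matters less than this suggests. If simultaneous pulses add up, large groups attract small ones. He found numerically that this positive feedback often synchronizes oscillators whose state accelerates, and he showed, for linear oscillators, how disorder can help synchronization. We follow him in calling accelerating oscillators *concave*. Most later authors call them convex.

Subsequent rigorous work has mainly confirmed the desynchronizing effect of concavity. Mauroy and Sepulchre [3] studied the phase-locked clusters that it produces. Kirst and Timme [4] proved the linear stability of such states, and showed that a partial reset breaks up large clusters. In the continuum limit, under additional assumptions on the response curve and the initial density, solutions converge to the asynchronous state [5, 6]. In a closely related model, O'Keeffe [7] computed the probability of synchronization for $N\le5$ and found it to be less than one.

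Independent noise is normally regarded as a further obstacle. Floyd and Jacobson [8] proposed it as a cure for unwanted synchronization in a routing model that is essentially the linear IF model with absorption. They also described the abrupt growth of a cluster, by simulation and by an approximate Markov chain. DeVille and Peskin [9] studied switching between synchrony and asynchrony in a stochastic network with discrete states.

In this article we show that concavity and noise, taken together, synchronize. Noise detaches single oscillators from a cluster, and positive feedback lets another cluster capture them. Noise also dissolves small groups, so that a growing group is created only rarely. Concavity keeps the rest of the population quiet while this group absorbs it.

Section 2 treats arbitrary initial conditions. Its general scheme, an absorbing set that can be reached from everywhere, has been used for randomized synchronization protocols [10, 11]. Section 3 treats the time and manner of the transition from random initial conditions. Section 4 discusses the scope of the results, and three appendices contain the longer proofs.

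### 1.1 Model and results

Between firings each state $x_i\in[0,1]$ obeys $\dot x_i=F(x_i)$. We assume throughout that

$$F\in C^2[0,1],\qquad F>0,\qquad F'>0,\qquad \int_0^1\frac{dx}{F(x)}=1 .$$

The last condition makes the free period the unit of time. The pulse strength is $\delta=\alpha/N$, with $0<\alpha<1$ fixed.

**Avalanches and absorption.** An oscillator that reaches 1 fires and adds $\delta$ to the other states, which may make further oscillators fire at the same instant. If the ordered states are $1=x_{(1)}\ge x_{(2)}\ge\dots$, the size of this *avalanche* is the least $m\geq 1$ with $x_{(m+1)}+m\delta<1$, or $N$ if there is none. The other oscillators gain $m\delta$. The $m$ members ignore the remaining pulses of their avalanche and are reset. In [1] they are reset to 0. Here each reset value is drawn independently from a fixed law on $[0,h]$.

**Definition of synchronization.** The population is *synchronized from time $t$* if there is an infinite sequence of avalanches, the first no later than $t$, such that each has at least $(1-C_*h)N$ members and consecutive ones are separated by a time in $[1-C_*h,1]$. The constant $C_*$ depends only on $F$ and $\alpha$ and is supplied by Lemma 3.

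**Theorem 1.** *There are $C_0,c_0,h_0>0$, depending only on $F$ and $\alpha$, with the following properties.*

*(a) If the reset law has support $[0,h]$ and $C_0/N\le h\le h_0$, then from every initial condition the population is almost surely synchronized after a finite time. This time has finite mean.*

*(b) If the resets lie in $[0,c_0/N]$, there is a nonempty open set of initial conditions from which no two oscillators ever fire together.*

The time obtained from the proof of (a) is enormous. The second theorem shows that a slightly larger noise gives a polynomial time.

**Theorem 2.** *Fix $\gamma\in(0,1)$. There are $K_0,c,C>0$, depending only on $F,\alpha,\gamma$, such that the following holds for every fixed $K\ge K_0$. Put*

$$\nu=K\log N,\qquad \sigma=\nu\delta,\qquad h=\nu^2\sigma .$$

*Let the resets be exponential variables of mean $\sigma$, conditioned to be at most $h$. Let the initial states be independent, with a common density on $(h,1)$ bounded by $(1-\gamma)/\alpha$. Let $\tau$ be the time of the first avalanche of size at least $\nu^4$. Then, with probability tending to one as $N\to\infty$,*

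$$N^{cK}\le\tau\le N^{CK},$$

*and the population is synchronized from time $\tau+C\log N$.*

In Theorem 2 the final avalanches miss only $O(\nu^3)$ oscillators. For suitable $\gamma$, the uniform density on $(h,1)$ is allowed. So is the asynchronous density of the continuum model, conditioned on $(h,1)$.

The letters $c,C$ denote positive constants that may change from line to line and never depend on $N$ or $K$. We take $N$ large and $h\le(1-\alpha)/2$, and we omit integer roundings.

## 2 Arbitrary initial conditions

### 2.1 Tracers

We number the firings, or *spikes*, $1,2,\dots$, by decreasing state within an avalanche. Spike $p$ occurs at time $t_p$. An avalanche is thus an interval of integers $[s,e]$, and we write $e(p)$ for the end of the avalanche containing $p$.

Extend $F$ to a $C^2$ function on $\mathbb R$ with $F'>0$, with bounded derivatives, and with $0<F_-\le F\le F_+$. A *tracer* is a function that solves $\dot y=F(y)$, gains $\delta$ at every spike, and is never reset. It *crosses* when it first reaches a value $\ge1$.

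Tracers are totally ordered. The initial states define $N$ of them, and each spike *launches* another through its reset value. The $q$-th spike is produced by the $q$-th highest of these tracers.

Let $A$ be an avalanche of size $m$.

- Its *span* is the set of tracers that cross during $A$, that is, those with value in $[1-m\delta,1]$ just before it. Different avalanches have disjoint spans.
- Its *base* is the tracer with value 0 just after it.
- Its *successor* $A^+$ is the avalanche whose span contains this base, if there is one.

The distance between two tracers is unchanged by a spike and grows between spikes. The phase $\phi(y)=\int_0^y dx/F(x)$ behaves in the opposite way: phase differences are constant between spikes and do not increase at a spike. Each spike advances a phase by an amount in $[\delta/F_+,\delta/F_-]$.

A tracer with value in $[0,h]$ crosses after a time in $[t_0,1]$, where $t_0=(1-\alpha)/2F_+$. Indeed, once it exceeds $h$, every oscillator that fires is reset below it, so that pulses supply at most $\alpha$ of the remaining distance. This has two consequences. First, the present state determines all spikes during the next $t_0$ units of time. Second, distances are stretched between reset and crossing by a factor in $[\Lambda_-,\Lambda_+]$, where

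$$\Lambda_-=\exp\big(t_0\min_{[0,1]}F'\big)>1,\qquad \Lambda_+=\exp(\sup F').$$

Put $H=1+h/\delta$.

**Lemma 1.** *(a) The base of $A=[s,e]$ crosses at a time $\ge t_{N+e}$, and after at most $N+s-1+C_1H$ spikes. Hence, if $|A|>C_1H$, the successor $A^+$ exists and contains $[N+s+C_1H,\,N+e]$, and these spikes follow the crossing.*

*(b) Let $t>2$ and $M\ge H$. Suppose that all avalanches up to time $t-t_0$ have size at most $M$. Then an avalanche at time $t$ has size $O(M)$, and each of its spikes $q$ is produced by a tracer launched by a spike $q-N+O(M)$.*

*Proof.* (a) The initial tracers, and those launched up to spike $e$, lie above the base. This gives the first claim. Let $\hat y$ be the tracer with value $h$ just after $A$. No spike $p\ge s$ launches a tracer strictly above $\hat y$, so $\hat y$ crosses after at most $N+s-1$ spikes. The base is then at least $1-\Lambda_+h$, and at most $C_1H$ further spikes occur before it crosses.

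(b) If $p'>e(p)+H$, the tracer of $p'$ lies below that of $p$. This gives the last claim. An avalanche of size $m$ contains tracers launched by spikes $p<p'$ with $p'-p\ge m-1$. When the second is launched, their distance is at least $(m-M-H)\delta$. Therefore $\Lambda_-(m-M-H)\le m$, and $m=O(M)$. ∎

### 2.2 Positive feedback

The next lemma is a nonlinear form of the attraction found in [1].

**Lemma 2.** *Let $A=[s,e]$ have size $m>C_1H$, and let spike $n$ belong to an avalanche strictly between $A$ and $A^+$. Then*

$$t_{n+N}-t_{e+N}\le\max\Big\{0,\;t_n-t_e+\frac{(e(n)-e)\delta}{F_-}-\frac{(m-C_1H)\delta}{F_+}\Big\}.$$

*Proof.* Let $y$ be the base of $A$, and $y'$ that of the avalanche containing $n$. Just after the latter avalanche, their phase difference is at most $t_n-t_e+(e(n)-e)\delta/F_-$. It does not increase afterwards. After $y$ crosses, at least $m-C_1H$ more pulses arrive at the same instant $t_{e+N}$. The right-hand side therefore bounds the time that $y'$ still needs to cross. By Lemma 1(a), spike $n+N$ has occurred by then. ∎

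**Lemma 3.** *There are $\varepsilon_0,h_0>0$ with the following property. Let $h\le h_0$, and let $A_0$ have size at least $(1-\varepsilon_0)N$. Whatever the resets, all the successors $A_{k+1}=A_k^+$ exist. After a bounded number of steps they have size $N-O(H)$ and are separated by times $1-O(H/N)$.*

*Proof.* Take $\varepsilon_0=F_-/16F_+$, and $h_0$ so small that $C_1H\le\varepsilon_0N$. Suppose inductively that $|A_k|\ge(1-2\varepsilon_0)N$, and let $T_k$ be its time. By Lemma 1(a),

$$1\ge T_{k+1}-T_k\ge1-\frac{(N-|A_k|+C_1H)\delta}{F_-}\ge1-\frac{\alpha}{4F_+}.\tag{1}$$

Call an oscillator *exceptional* at this step if it fires in $(T_k,T_{k+1})$ after having been reset at a time $\ge T_k$. Such a spike occurs between the crossings of $\hat y$ and of the base of $A_k$. There are thus at most $C_1H$ exceptional oscillators.

Consider a non-exceptional oscillator outside $A_{k+1}$. It was outside $A_k$, and it fired exactly once in between. If its phase just before $A_k$ was $\theta$, it fired by time $T_k+1-\theta-\alpha/2F_+$. By (1), its phase just before $A_{k+1}$ is at least $\theta+\alpha/4F_+$. This cannot happen in $k_0=1+4F_+/\alpha$ consecutive steps.

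The number of oscillators outside $A_{k+1}$ is therefore at most $k_0C_1H$, plus $\varepsilon_0N$ during the first $k_0$ steps. For small $h_0$ this closes the induction, and (1) gives the times. ∎

We also need that spikes are evenly spaced on scales larger than the avalanches. This is proved in Appendix A.

**Lemma 4.** *There is $\omega\in[t_0/N,1/N]$ with the following property. Let $M\ge H$, and suppose that the last $CN\log N$ spikes up to spike $n$ belong to avalanches of size at most $M$. Then*

$$t_q-t_p=(q-p)\omega+O(M/N)\qquad(n-3N\le p,q\le n).$$

### 2.3 Proof of Theorem 1

Choose $\eta>0$ with $\Lambda_+\eta<1<\Lambda_-(1-\eta)$. Call a reset *low* if it lies in $[0,\eta\delta]$. The bounds on the stretch give two rules.

1. Members of an avalanche that are all reset low fire together the next time.
2. Suppose that the tracer starting an avalanche exceeded the next tracer by at least $(1-\eta)\delta$ when the latter was launched. Then the avalanche has size one.

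For part (b), take $c_0=\alpha\eta$ and initial gaps larger than $\delta$. Rule 2 shows inductively that all avalanches have size one.

For part (a), we prescribe the resets one after another so as to produce an avalanche of size $N$. Let $m_0$ be a large constant.

**Forming a group.** Make $CN\log N$ low resets. Unless an avalanche of size at least $m_0$ appears, Lemma 4 shows that the next $m_0$ spikes occur within a time $O(m_0/N)$. Their times do not depend on the resets now being chosen. Let $y$ be the base of the avalanche containing the first of them. During these spikes $y=O(m_0\delta)$. If $C_0$ is large, we may therefore reset each of them in $[y,y+\eta\delta]$. These $m_0$ oscillators stay within $\Lambda_+\eta\delta<\delta$ of $y$, and so they fire together.

**Enlarging it.** Let $A_0=[s,e]$ have size $m$, with $m_0\le m<N$. Let $A_i$ be its successors, and put $n_i=e+1+iN$. Make all resets low, with one exception. If $n_i$ starts an avalanche of size at least two, reset that spike in $[\delta,(1+\eta)\delta]$.

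With these choices each avalanche launches its tracers below all earlier ones. By rule 1, $A_{i+1}\supseteq A_i+N$. As long as equality holds, rule 2 shows that $n_{i+1}$ forms an avalanche by itself. We apply Lemma 2, with $h$ replaced by $2\delta$. If $m_0$ is large, the delay between $A_i$ and $n_i$ drops by at least $\delta$ at each step with $i\ge1$, or vanishes. A larger avalanche therefore appears within $O(N)$ steps.

Repeating this, we reach size $N$, and Lemma 3 applies. The number of prescribed resets is bounded in terms of $N$ alone. Each was confined to a subinterval of $[0,h]$ of length $\eta\delta$, and the probabilities of such intervals are bounded below. The whole procedure thus succeeds with a positive probability that is uniform in the initial state. The Markov property gives a geometric tail for the synchronization time. ∎

## 3 Nucleation from random initial conditions

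We now assume the hypotheses of Theorem 2, and write the reset of spike $p$ as $\sigma\xi_p$. Decreasing $\gamma$ if necessary, we suppose that $1/\Lambda_-\le1-\gamma$. Put

$$\beta=\gamma/2,\qquad M=\nu^4,\qquad T=N^{1/100},\qquad L=N^{1/20}.$$

An avalanche is *large* if its size is at least $\beta\nu$, and *giant* if it is at least $M$. Note that $H=1+\nu^3=o(M)$. By Lemma 1(b), if $\tau>2$, all avalanches have size $O(M)$ until time $\tau+3$.

We show in turn that large avalanches are rarely created and do not multiply, that each soon disappears or becomes giant, that the first giant has no distant rival, and that it then invades the population.

### 3.1 Creation of large avalanches

**Bins.** A *block* is the set of tracers launched during an interval $(it_0,(i+1)t_0]$. The initial tracers form one more block. Given the history up to the start of a block, its spike times are determined and its tracers are independent. Each interval of tracers therefore has a *count* and a conditional *mean* in that block.

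Fix a small $\varepsilon>0$. Cut the range of each block into consecutive *bins* of mean $\varepsilon\nu$, the last one possibly smaller. A bin is *faulty* if its count and its mean differ by more than $\varepsilon^2\nu$. Counts $n_j$ of disjoint bins with means $\bar n_j$ satisfy

$$\mathbb E\exp\sum_j\theta_jn_j\le\exp\sum_j\bar n_j(e^{\theta_j}-1).$$

Take $\theta_j=\pm\varepsilon/2$ or $\theta_j=1$, and put $c_1=\varepsilon^3/4$. Conditionally on the past we obtain

$$\mathbb P(k\text{ given bins are faulty})\le(2e^{-c_1\nu})^k,\qquad \mathbb P(n_j>x\nu)\le e^{-(x-2)\nu}.\tag{2}$$

Call an interval *irregular* for a block if

$$|\text{count}-\text{mean}|>\varepsilon\cdot\text{mean}+5\varepsilon\nu .$$

Such an interval meets a faulty bin. If it lies inside that bin, its count exceeds $5\varepsilon\nu$. A bin of count $n$ therefore meets at most $2+n/5\varepsilon\nu$ disjoint intervals that are irregular for its block.

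**Mean density.** The *wake* of an avalanche is the set of tracers that it carries from negative to nonnegative values. The base is its lowest element.

Let $y_p$ be the value of a tracer $y$ just after the avalanche of $p$, and let $S_p(y)$ be the stretch from then until $y$ crosses. Measured at that crossing, the density of the means, summed over blocks, is

$$D(y)=\sum_{p:\,y_p\in[0,h]}\frac{e^{-y_p/\sigma}}{(1-e^{-\nu^2})\,\sigma S_p(y)} .$$

In the range of the initial tracers this sum is empty, and instead $\delta D\le1-\gamma$ by hypothesis.

Suppose that $y$ lies in the wake of an avalanche of size $m$, with $m=0$ if there is none. If the other contributing avalanches have sizes $m_1,m_2,\dots$, then

$$\sum_p e^{-y_p/\sigma}\le m+\sum_km_ke^{-(m_1+\dots+m_k)/\nu}\le m+\nu .\tag{3}$$

Consequently

$$\delta D(y)\le1-\beta\quad\text{outside the wakes of large avalanches.}\tag{4}$$

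Next, let $y>y'$ lie in the same wake and the same span, at distance $\Delta$ when they cross. Every term of $D(y)$ also occurs in $D(y')$. Moreover $y_p-y'_p\ge\Delta/\Lambda_+$ and $S_p(y')/S_p(y)=e^{O(\Delta)}$. Hence

$$D(y')\ge D(y)\,e^{\Delta/(2\Lambda_+\sigma)} .\tag{5}$$

We call a large avalanche $A=[s,e]$ the *parent* of a large avalanche $A'=[s',e']$ if $A'=A^+$ and $|s'-s-N|\le C_1H$. If there are several candidates, we take the earliest. A large avalanche without a parent is *spontaneous*.

Distinct avalanches have distinct parents, in the same order. Large avalanches thus form unbranched *lineages*, each starting at a spontaneous one.

**Lemma 5.** *If $\varepsilon$ is small enough, the span of every spontaneous avalanche contains an irregular interval.*

*Proof.* Let $A'=[s',e']$ be large. Let $U_1$ and $U_2$ be the top and bottom parts of its span, each of length $k\delta$, where $k=\beta\nu/3$. By the avalanche rule, $U_1$ contains at least $k$ members and $U_2$ at most $k+1$. Each of these intervals involves at most two blocks. If neither is irregular, then

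$$\int_{U_1}D\ge(1-C\varepsilon)k,\qquad\int_{U_2}D\le(1+C\varepsilon)k .$$

Some $y\in U_1$ thus has $\delta D(y)\ge1-C\varepsilon$. By (4), $y$ lies in the wake of a large avalanche.

Let $A=[s,e]$ be the earliest large avalanche whose wake meets $U_1$. If its base were outside the span, its wake would contain both $y$ and $U_2$. Then (5), with $\Delta\ge\beta\sigma/3$, would contradict the bound on $\int_{U_2}D$. Hence $A'=A^+$, and Lemma 1(a) gives $s'\le N+s+C_1H$.

For the opposite bound, take $y_0\in U_1$ in the wake of $A$. The $N+s-1$ tracers that are initial or launched before $A$ all lie above $y_0$. We count those that lie in $U_1$. No initial tracer does, since it is at distance at least $h$ from $y_0$. If the tracer of a spike $p<s$ does, so does the base of its avalanche. That avalanche is then not large, by the choice of $A$, and $s-1-e(p)\le k$. There are only $O(\nu)$ such $p$, so $s'\ge N+s-O(\nu)$. Thus $A'$ has a parent. ∎

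We *charge* each spontaneous avalanche to a faulty bin met by its irregular interval. The block of this bin starts less than two units of time before the avalanche.

A block has at most $N$ bins. By (2), for large $K$, with probability tending to one there is no faulty bin before time $N^{c_1K/2}$. There is then no large avalanche either. This proves the lower bound on $\tau$.

### 3.2 Waiting time

The next lemma is proved in Appendix B. It rests on an explicit map for the size of a group, whose only positive fixed point is unstable.

**Lemma 6.** *Put $\ell=\nu^7$. Condition on the history before a spike $n$ with $(\log N)^2\le t_n<\tau$. This determines the next $2\ell$ spikes.*

*(a) Suppose that no large avalanche meets $[n,n+2\ell]$. With probability at least $e^{-C_2\nu}$, a giant appears within time $\nu/2$.*

*(b) Fix $\eta>0$. Suppose that a large avalanche ends at $n+\ell$ and that none meets $(n+\ell,n+2\ell]$. For large $N$, with probability at least $e^{-\eta\nu}$, either a giant appears or a lineage ends within time $\nu/2$.*

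Call a multiple $t$ of $t_0$ *clean* if $[t-2,t]$ contains no large avalanche and no block with a faulty bin. Every large avalanche after a clean time descends from a spontaneous one charged to a later block.

Condition on the history up to a clean time $t$, with $(\log N)^2\le t<\tau$. We claim that there is a constant $J$ such that, except with probability $e^{-3C_2\nu}$, the following both hold.

(i) The blocks starting in $[t,t+T]$ have at most $J$ faulty bins, and at most $J$ spontaneous avalanches are charged to them.

(ii) By time $t+T$ there is either a giant or a clean time later than $t+\nu$.

These blocks have fewer than $N^2$ bins. By (2), for large $K$, the probability of $J_0$ faulty bins is at most $e^{-c_1J_0\nu/2}$. The probability that some count exceeds $J_0\nu$ is at most $N^2e^{-(J_0-2)\nu}$. Taking $J_0$ large gives (i), with $J=J_0(2+J_0/5\varepsilon)$.

Suppose that (i) holds and (ii) fails. Then every multiple of $t_0$ in $(t+\nu,t+T]$, with $O(J)$ exceptions, is preceded within two units of time by a large avalanche. There are only $O(J)$ large avalanches per unit time. Near each of them there is thus one to which Lemma 6(b) applies.

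We obtain at least $T/3\nu$ successive trials, disjoint in time. With $\eta=1/(1000K)$, each succeeds with conditional probability at least $N^{-1/1000}$. But at most $J$ trials succeed, since there is no giant and there are at most $J$ lineages. This has probability at most $\exp(-N^{c})$, which proves the claim.

We now pass from one clean time to the next by (ii), starting from the first multiple of $t_0$ after $(\log N)^2$. Lemma 6(a) applies at each of them. With probability tending to one, a giant appears within $e^{2C_2\nu}$ steps, and (i) and (ii) hold at every step until then. Hence $\tau\le N^{CK}$. Moreover, there is a clean time $t_*\in[\tau-T,\tau)$ at which (i) holds.

### 3.3 Uniqueness of the nucleus

Let $n_*$ be the first spike of the first giant. The *contributors* of a bin are the spikes whose tracers can fall in it.

Suppose that all avalanches have size $O(M)$. The contributors of a bin then lie in an interval of length $O(M)$. Indeed, by the ordering used in Lemma 1(b), all but $O(M)$ of the spikes between two contributors must fall in the bin, whose mean is at most $\varepsilon\nu$. By the same ordering, an avalanche charged to the bin starts at $p+N+O(M)$, where $p$ is any contributor.

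**Lemma 7.** *With probability tending to one, every faulty bin of a block starting in $[\tau-T,\tau]$ has all its contributors within distance $2L$ of $n_*$, modulo $N$.*

A union bound does not suffice here, because simultaneous faults may occur many times before $\tau$. The proof is given in Appendix C.

By (2), with probability tending to one there is also no faulty bin in the blocks starting in $(\tau,\tau+T]$. All large avalanches in $[t_*,\tau+T]$ then belong to at most $J$ lineages. Modulo $N$, the start of a lineage moves by at most $C_1H$ per step, and $TH=o(L)$. All these avalanches therefore start within $4L$ of $n_*$, modulo $N$. They come in *bunches*, one for every $N$ spikes, each with at most $J$ members.

### 3.4 Invasion

We work on the event just described. Let $A$ be the largest avalanche so far, of size $\bar m$, with $M\le\bar m<(1-\varepsilon_0)N$. We show that an avalanche of size at least $\min\{2\bar m,(1-\varepsilon_0)N\}$ appears within a bounded time.

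Suppose that it does not. Lemma 4 then applies with the bound $2\bar m$. Put

$$c_2=\min\{\varepsilon_0/2,\;F_-/8F_+\}.$$

We follow a marked avalanche, initially $A$. Suppose that it is $[s,e]$, of size $m\ge(c_2/2)^{2J}\bar m$, so that $H=o(m)$. Let $A_i$ be its successors, and put $j=c_2m$ and $n_i=e+j+iN$. By Lemma 4, the delay between $A_0$ and $n_0$ is $O(\bar m/N)$.

As long as $n_i$ lies in an avalanche of size less than $j$, Lemma 2 reduces this delay by at least $m\delta/4F_+$ per step, until it vanishes. After a bounded number of steps one of two things therefore happens.

- **Growth.** We have $n_i\in A_i$. By Lemma 1(a), $|A_i|\ge m+j-iC_1H\ge(1+c_2/2)m$. We mark $A_i$.
- **Switch.** The spike $n_i$ lies in a later avalanche of size at least $j$. This avalanche is large and starts before $s+iN+(1-\varepsilon_0/2)N$, so it is in the bunch of $A_i$. We mark it.

Consider the number of large avalanches that follow the marked one in its bunch. It decreases at a switch. Since parents are distinct and keep their order, passing to a successor can increase it only through a spontaneous avalanche. There are thus at most $2J$ switches, which justifies the lower bound assumed on $m$. A bounded number of growth steps then produces size $2\bar m$, a contradiction.

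After $O(\log N)$ doublings an avalanche has size at least $(1-\varepsilon_0)N$. Lemma 3 completes the proof of Theorem 2. ∎

## 4 Conclusion

With additive pulses, concavity prevents synchronization only if the resets are extremely precise. Errors of the size of a few single pulses already make synchrony the almost sure outcome. This supports the view of [1] that an observed synchronization does not imply a leaky charging curve. It also shows that stability of the asynchronous state in the continuum limit need not describe a finite population on polynomial time scales.

The results have definite limits. We assume $F(0)>0$, so the curves $t^a$ used as examples in [1] are not covered. The disorder is redrawn at each firing, whereas that of [1] is quenched. Theorem 2 uses the exponential law in (5) and in Appendix B, and we do not claim it for other laws. We have not determined the exact exponent of $\tau$. Pulses of finite duration are not treated.

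## Appendix A: Regularity of the spike train

We prove Lemma 4 by a Doeblin-type contraction argument, a discrete relative of the contraction estimates in [5, 6].

Let $u_0\le\dots\le u_{N-1}\le u_0+1$. Start a tracer from 0 at time $u_0$ and give it pulses at $u_1,\dots,u_{N-1}$. If its phase after the last pulse is $\psi$, put $\mathcal T(u)=u_{N-1}+1-\psi$.

A pulse received at state $x_i$ acts on the phase with derivative $F(x_i)/F(x_i+\delta)\in[1-C/N,1-c/N]$. Let $\Pi_j$ be the product of these derivatives over $i>j$. The chain rule gives

$$\partial_0\mathcal T=\Pi_0\ge c,\qquad\partial_j\mathcal T=\Pi_j-\Pi_{j-1}\ge c/N\quad(j\ge1),\qquad\sum_j\partial_j\mathcal T=1 .$$

By the intermediate value theorem, some $\omega\in[t_0/N,1/N]$ satisfies $\mathcal T(0,\omega,\dots,(N-1)\omega)=N\omega$.

In the actual system, consider the base of the avalanche of $p$ just before spike $p+N$. By the proof of Lemma 1(a), its value lies between $1-\Lambda_+h$ and $1+M\delta$. It differs by $O(M\delta)$ from the tracer that defines $\mathcal T(t_p,\dots,t_{p+N-1})$. Hence

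$$t_{p+N}=\mathcal T(t_p,\dots,t_{p+N-1})+O(M/N).$$

Put $\zeta_p=t_p-p\omega$. The mean value theorem gives

$$\zeta_{p+N}=\sum_{j=0}^{N-1}w_j\zeta_{p+j}+O(M/N),\qquad w_0\ge c,\quad w_j\ge c/N,\quad\sum_jw_j=1,$$

with weights depending on $p$.

Let $I$ be a set of $N$ consecutive indices, on which $\zeta$ has minimum $a$ and maximum $b$. Since $w_0\ge c$, induction shows that $a-CM/N\le\zeta\le b+CM/N$ on $I+N$.

By symmetry, suppose that $\zeta\le(a+b)/2$ on a set $S\subseteq I$ with $|S|\ge N/2$. Using $w_0\ge c$ again, we get $\zeta\le b-c(b-a)/2+CM/N$ on $S\cup(S+N)$. Each interval $[p,p+N-1]$ with $p\in I$ contains $|S|$ of these indices. It follows that $\zeta\le b-c'(b-a)+CM/N$ on all of $I+N$.

The oscillation of $\zeta$ over $N$ consecutive indices thus contracts by a fixed factor at each step, up to $O(M/N)$. It is initially at most 2, and after $C\log N$ steps it is $O(M/N)$. ∎

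## Appendix B: Evolution of a single group

We prove Lemma 6. If a giant appears anywhere during the argument, the conclusion holds. We may therefore use Lemma 4 with avalanches of size $O(M)$.

### B.1 Reduction to a queue

Fix a spike $n_0$. *Round $j$* consists of the spikes $n_0+jN+p$ with $|p|\le2L$, which we label by $p$. A round lasts a time $O(L/N)$, so its spikes are determined before its resets are drawn. Primes refer to the next round. Statements are meant away from the ends of the window considered. By Lemma 1(b), this costs $O(M)$ labels per round.

Let $\Lambda\in[\Lambda_-,\Lambda_+]$ be the stretch of the tracer that defines $\omega$. Put

$$\lambda=\frac{\Lambda F(0)}{F(1)},\qquad\mu=\frac{\Lambda-1}{1-\lambda},\qquad\rho=\frac1{\mu+1},\qquad R=\frac1{1-\rho},\qquad b=\Lambda\nu .$$

Here $\lambda=\Pi_0\in[c,1-c]$. Thus $\mu$ is bounded above and below, and $\lambda\mu+\Lambda=\mu+1$. Let $Y_p=F(1)t_p/\delta$, with an origin that we may choose separately in each round.

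Compare the tracer of $p$ with the base $y$ of the avalanche containing label 0. Just after the avalanche of $p$,

$$y=F(0)t_p+\delta e(p)+\text{const}+O(L^2/N^2).$$

Just before spike $q$ of the next round,

$$y=F(1)t'_q+\delta q+\text{const}+O(L^2/N^2).$$

By Lemma 4 and Gronwall's inequality, the stretch in between is $\Lambda+O(L/N)$. With a suitable origin for $Y'$, the tracer of $p$ therefore has the value $1+\delta(Y'_q+q-1-a_p)$ just before spike $q$, where

$$a_p=c_p-b\xi_p+O(L^2/N),\qquad c_p=\lambda Y_p+\Lambda e(p)+b .\tag{6}$$

Suppose that this tracer produces spike $q$ of an avalanche $[s',e']$. Up to the error in (6), we have $Y'+s'-1\le a_p\le Y'+q-1$. Changing $a_p$ by $O(L^2/N)$ makes these inequalities exact.

The avalanches are then exactly the busy periods $[Y'+s'-1,\,Y'+e']$ of a queue with arrival times $a_p$ and unit service time. The errors $O(L^2/N)$ are absorbed in the other errors of this appendix.

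Let $Q(u)$ count the arrivals up to $u$, normalized so that it equals $p$ when exactly the labels $\le p$ have arrived. Put $f(u)=u-Q(u)$. The server is busy whenever $f$ is below an earlier value. A busy period $[u_1,u_2]$ satisfies

$$f(u_1-)=f(u_2)=Y'\ge f(u)\qquad(u\le u_2).\tag{7}$$

We call $c_p$ the *center* of the avalanche of $p$. It plays the role of the base. Up to $o(1)$, the conditional mean of $Q$ is

$$\bar Q(u)=\max\{p:c_p\le u\}+W(u),\qquad W(u)=\sum_{c_p>u}e^{-(c_p-u)/b}.$$

The function $\bar f(u)=u-\bar Q(u)$ is continuous, with slope $1-W/b$. Consecutive centers differ by at least $\Lambda$ times the size of the later avalanche. As in (3), we get $W(u)\le\nu+m$, where $m$ is the size attached to the next center after $u$. Hence

$$\frac{d\bar f}{du}\ge\beta\quad\text{unless the next center belongs to a large avalanche.}\tag{8}$$

From now on we use only a window of $2\ell$ labels. The variance $V(u)$ of $Q(u)$ is at most $W(u)$. Call a round *calm* if $|Q-\bar Q|\le(\nu+V)^{2/3}$ throughout the window. Bernstein's inequality, on a grid of $\nu^{O(1)}$ points, shows that this fails with conditional probability at most $e^{-c\nu^{1/3}}$.

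We shall use $O(\log\nu)$ rounds, and requiring all of them to be calm costs a factor $1-o(1)$. When some resets are prescribed, calmness refers to the others.

### B.2 Relaxation behind the group

Let $A=[s,e]$ have size $m$, and suppose that no large avalanche follows it in the window. Choose $E\ge\nu^{2/3}$ such that

$$|c_p-(\mu+1)p-b|\le E\qquad(p\ge e).$$

Initially we may take $E=O(\ell)$. Comparison with equally spaced centers gives

$$|\bar Q(u)-\rho u|\le\rho E+O(1)\quad(u\ge c_e),\qquad W(c_e)=\rho b+O(E).\tag{9}$$

In a calm round, (7) and (8) show that busy periods starting after $c_e$ have length $O(\nu^{2/3})$. At the end $u=Y'+e'\ge c_e$ of a busy period we have $Q(u)=e'$. By (9), $|Y'-\mu e'|\le E+O(\nu^{2/3})$.

By (6), the same assumptions therefore hold in the next round, for the first busy period ending after $c_e$, with

$$E'=\lambda E+O(\nu^{2/3}).\tag{10}$$

After $O(\log\nu)$ calm rounds, $E=O(\nu^{2/3})$.

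### B.3 The size map

Put $z=m/b$, $w=z+\rho$ and $u=c_e+bv$. No center lies in the range $-\Lambda z<v<0$. By (9), up to an error $O(E/b)$,

$$\frac{\bar f(u)-\bar f(c_e)}b=\begin{cases}v+w(1-e^v),&-\Lambda z\le v\le0,\\ v/R,&v\ge0 .\end{cases}\tag{11}$$

If $w>1$, the first expression has its maximum $w-1-\log w$ at $v=-\log w$. This point is in the stated range, because $\log w<z$. The second expression reaches the same level at $v=R(w-1-\log w)$. The distance between the two points is

$$\Phi(z)=R(w-1)-(R-1)\log w .$$

We put $\Phi(z)=0$ when $w\le1$.

Let $bz'$ be the length of the busy period containing $c_e$, or zero if there is none. To the right of its maximum, the first expression in (11) has second derivative at most $-1$. In a calm round with $E\le b$, we therefore have

$$z'\ge\Phi(z)-C(E/b)^{1/2}(1+z).\tag{12}$$

Suppose in addition that $z$ is bounded, that $E=o(\nu)$, and that this busy period contains no center of an earlier large avalanche. By (7), (8) and (11), it cannot start before $v=-\log^+w-o(1)$. Its level is then bounded by the maximum in (11), up to $o(1)$, and so

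$$z'\le\Phi(z)+o(1).\tag{13}$$

For $w>1$ the slope of $\Phi$ is $R-(R-1)/w$, which increases from 1 to $R$. Thus $\Phi$ has exactly one positive fixed point $z_*$, given by

$$z_*-\log(z_*+\rho)=\mu,\qquad z_*+\rho>1 .$$

We have $\Phi(z)<z$ on $(0,z_*)$ and $\Phi(z)>z$ beyond $z_*$. The critical nucleus therefore has $\Lambda\nu z_*$ members. Uniformly in $N$, the number $z_*$ is bounded and $z_*+\rho\ge1+c$.

### B.4 Proof of Lemma 6(b)

Follow the lineage of the given avalanche. If it ends, we are done. We are also done if it merges with an earlier large avalanche, since one of the two lineages then ends. Otherwise, after $O(\log\nu)$ calm rounds we have $E=O(\nu^{2/3})$. Let $\eta_1>0$ be small.

If $z\le z_*-\eta_1$, then (13) makes the avalanche cease to be large within a bounded number of calm rounds. If $z\ge z_*+\eta_1$, then (12) gives geometric growth, and a giant appears within $O(\log\nu)$ calm rounds.

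In the remaining case, fix a constant $\theta>0$ smaller than $\min\{1,\frac12\log(z_*+\rho)\}$. Require $\xi_p\le\theta$ for $\chi b$ members of the avalanche. This has probability at least $(\theta/2)^{\chi b}$, which exceeds $e^{-\eta\nu/2}$ if the constant $\chi$ is small.

These members arrive in $-\theta\le v\le0$. For $v<-\theta$, the first expression in (11) becomes

$$v+\chi+(w-\chi)(1-e^v),$$

and this remains an upper bound on $[-\theta,0]$. The argument for (12) now gives

$$z'\ge\Phi(z-\chi)+R\chi-o(1)\ge\Phi(z)+(R-1)\chi/w-o(1).$$

If $\eta_1$ is small compared with $\chi$, then $z'\ge z_*+\eta_1$, and the preceding case applies. ∎

### B.5 Proof of Lemma 6(a)

After $O(\log\nu)$ calm rounds we have $E=O(\nu^{2/3})$ behind some avalanche end $e$. Fix a small constant $\chi$, independent of $K$.

Require the arrivals of the $\chi b$ labels following $e$ to lie in $[c_e-\chi^2b,\,c_e]$. Their centers are within $O(\chi b)$ of $c_e$, so this has probability at least $e^{-C\nu}$. Without the requirement, only $O(\chi^2b)$ of them would on average arrive after $c_e$. Hence (9) still holds, with $E=O(\chi^2b)$, and (8) still holds to the right of $c_e$. The prescribed arrivals put $c_e$ in a busy period with $z'\ge\chi/2$. By (10), $E$ remains $O(\chi^2b)$ in all later rounds.

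As long as $z\le z_*+1$, require $\xi_p\le\chi^2$ for all members of this avalanche. Each such round has probability at least $e^{-C\nu}$. In it,

$$f(c_e-\chi^2b)\ge f(c_e)+m-\chi^2b .$$

The second line of (11) then gives $z'\ge R(z-C\chi^2)\ge\frac{1+R}2z$, provided $\chi$ is small.

After a bounded number of such rounds we have $z>z_*+1$. From then on (12), whose error is $O(\chi)(1+z)$, gives geometric growth in calm rounds. A giant appears within $O(\log\nu)$ rounds, and the total probability is at least $e^{-C_2\nu}$. ∎

## Appendix C: Proof of the uniqueness of the nucleus

We prove Lemma 7. Distant spikes influence a window only through the small errors in (6). We must show that these errors do not appreciably change even a very small probability.

**An ideal evolution.** Fix $n\in[N^3,N^{CK+2}]$, and put $k=N^{1/50}$. By Section 3.2, $n_*$ lies in this range with probability tending to one. Consider rounds $0,\dots,k$, with round $k$ centered at $n$. In round $j$ keep the labels

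$$I_j=[-L+jCM,\;L-jCM].$$

Let $S$ be the set of spikes kept in the rounds $j<k$. Its size $d$ is at most $N^{0.08}$.

Given $\tilde\xi\in\mathbb R^S$, define an *ideal evolution* as follows. Start from the true values $Y_p,e(p)$ of round 0. In round $j$, compute the arrivals of the labels in $I_j$ from (6) without error. Run the queue on these arrivals alone, number them by $I_j$ in order of arrival, and read off $Y'_q,e'(q)$ for $q\in I_{j+1}$. Say that $\tilde\xi$ *succeeds* if the labels $0,\dots,M-1$ of round $k$ lie in one busy period.

As long as avalanches have size $O(M)$, the true evolution on the sets $I_j$ is the ideal one for some $\tilde\xi$ with $\|\tilde\xi-\xi\|_\infty\le N^{-1/2}$. Indeed, by Lemma 1(b), the omitted arrivals are served within $O(M)$ places of the ends of $I_j$, or beyond them. Once the true queue has next emptied, omitting the early ones has no effect.

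Let $G$ be the event that round 0 lasts less than $t_0$ and that no giant occurs up to its end. It is determined by the history before round 0. Let $G_n^+$ be the event that $G$ holds and *some* $\tilde\xi$ within $N^{-1/2}$ of $\xi$ succeeds. Let $G_n^-$ be the event that $G$ holds and *every* such $\tilde\xi$ succeeds. Then

$$\{n_*=n\}\subseteq G_n^+,\qquad G_n^-\subseteq\{n-kN<n_*\le n+2L\}.\tag{14}$$

**Comparison of the two events.** We claim that

$$\mathbb P(G_n^+)\le2\,\mathbb P(G_n^-)+e^{-\nu^2/2}.\tag{15}$$

Condition on the history before round 0. The *type* of $\tilde\xi$ records, in every round, the order of the arrivals and their division into busy periods. For a fixed type, the arrivals are an invertible, triangular, affine function of $\tilde\xi$. Since $\lambda\le1-c$, this function has Lipschitz constant $O(b)$ in the supremum norm.

Write $a_{i,1}\le\dots\le a_{i,m_i}$ for the arrivals of the $i$-th busy period of a round. The type is characterized by the inequalities

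$$a_{i,r}\le a_{i,r+1},\qquad a_{i,r}-a_{i,1}\le r-1\quad(r\ge2),\qquad a_{i+1,1}>a_{i,1}+m_i .$$

Put $\eta=N^{-1/3}$. For each successful type, define an affine map by applying, in every round,

$$a_{i,r}\mapsto a_{i,1}+(1-\eta)(a_{i,r}-a_{i,1})+\tfrac12\eta(r-1)+\eta i-C_3\eta d .$$

After this map all the inequalities hold with margin at least $\eta/2$, which is much larger than $bN^{-1/2}$. Suppose that $\xi$ is within $N^{-1/2}$ of a point of this type. Then every point within $N^{-1/2}$ of its image has this type. In particular the image lies in $G_n^-$, and images belonging to different types are disjoint.

By (6), the common shift $-C_3\eta d$ increases each $b\xi_p$ by at least $(1-\lambda)C_3\eta d$. The other terms change it by $O(\eta d)$. For large $C_3$, every $\xi_p$ therefore increases, by at most $C\eta d$.

If all $\xi_p\le\nu^2-1$, the image thus remains in the support of the noise. The density changes by a factor at least $e^{-C\eta d^2}$, and the Jacobian is at least $(1-\eta)^d$. Both factors tend to one. The probability that some $\xi_p$ exceeds $\nu^2-1$ is less than $e^{-\nu^2/2}$. Assigning one type to each point of $G_n^+$ and summing over types gives (15).

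**Distant faults.** On $\{n_*=n\}$, the blocks starting in $[\tau-T,\tau]$ are among the first $O(k)$ blocks after round 0. These have fewer than $N^2$ bins. A bin that violates Lemma 7 has no contributor in $S$.

The event $G_n^+$ depends only on the history before round 0 and on $(\xi_p)_{p\in S}$. For a bin without contributors in $S$, estimate (2) remains valid when we condition on these variables as well. The probability that $n_*=n$ and Lemma 7 fails is therefore at most $2N^2e^{-c_1\nu}\,\mathbb P(G_n^+)$.

By (14), $\sum_n\mathbb P(G_n^-)\le N^2$. Summing over $n$ and using (15), we find that Lemma 7 fails with probability at most

$$4N^{4-c_1K}+o(1).$$

This tends to zero for $K\ge K_0$. ∎
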